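\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp angle criteria for uniform convergence]{Sharp angle criteria for uniform convergence of averages and products of projections of arbitrary norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oppenheim's angle criterion for uniform convergence of averaged projections in a Banach space requires the $n$ projections to have norms below $1+\frac{1}{n-1}$. We remove this restriction and find the asymptotically optimal criterion. For norms at most a fixed $\beta>1$, the threshold on the pairwise cosines for convergence of the powers of the arithmetic mean is $(1+O(1/n))(\beta-1)\max\{1,\beta-1\}\beta^{2-n}$. An explicit bound of the same order, valid for every $n$, gives convergence for all positive weights and for all products in which each projection occurs infinitely often.
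\end{abstract}

\maketitle

\section{Introduction}

Let $P_1,\dots,P_n$ be orthogonal projections in a Hilbert space. Two classical schemes recover from them the projection on $\im(P_1)\cap\dots\cap\im(P_n)$. The first multiplies them: by theorems of von Neumann \cite{vN} and Halperin \cite{H}, the powers of $P_n\cdots P_1$ converge strongly to that projection. If the cyclic order is abandoned, weak convergence survives \cite{AA}, but strong convergence may fail \cite{KM,KP}. The second scheme iterates a convex combination $T=\sum_j\alpha_jP_j$ with positive weights. Its strong convergence was proved by Lapidus \cite{L}, and by Reich \cite{R} and Badea and Lyubich \cite{BL} for norm one projections in suitable Banach spaces.

Uniform convergence, that is, convergence in the operator norm, is governed by angles (see \cite{BGM}). For orthogonal projections, it follows from Kassabov's work \cite{K} that the powers of $T$ converge uniformly once the cosines of all the pairwise Friedrichs angles are below $\frac1{n-1}$. Oppenheim \cite{O1,O2} introduced an angle between two projections in a Banach space, which was studied further in \cite{BKRS}. In \cite[Theorem 2.6]{O} he proved that the powers of $T$ converge uniformly when the pairwise cosines are small enough and the norms are at most some
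$$\beta<\min_j\frac1{1-\alpha_j}\le 1+\frac1{n-1}.$$
For $\beta<1+\frac1{n-1}$ he also treated cyclic, quasi-periodic and random products. There he assumed \emph{weak consistency}, namely that some projection $P$ on the intersection satisfies $PP_j=P$ for all $j$. A related criterion of Feshchenko \cite{F} allows arbitrary norms, but it forces the images to be linearly independent and concerns their sum.

This paper determines what happens for larger norms. Let $\gamma(n,\beta)$ be the supremum of all $\gamma$ with the following property: for any $n$ projections in a Banach space with norms at most $\beta$ and pairwise cosines at most $\gamma$, the powers of $\frac1n(P_1+\dots+P_n)$ converge uniformly to a projection on the intersection of the images. Our main result, Theorem \ref{main}, shows that for every fixed $\beta>1$,
$$\gamma(n,\beta)=\bigl(1+O_\beta(1/n)\bigr)\cdot
\begin{cases}
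(\beta-1)\,\beta^{2-n}, & 1<\beta\le 2,\\
(\beta-1)^2\,\beta^{2-n}, & \beta\ge 2.
\end{cases}$$
We know of no earlier positive lower bound on $\gamma(n,\beta)$ for fixed $\beta>1$ and large $n$. Our results improve on \cite{O} in the following respects.
\begin{itemize}
\item The norms may be arbitrarily large. For equal weights, and for uniformly random products, the bound on the cosines is asymptotically optimal, including its leading constant (Theorem \ref{main}).
\item The explicit bound $(\beta-1)^2\beta^{-n}/65$ works for every $n$, all positive weights, and \emph{every} product in which each projection occurs infinitely often (Theorem \ref{products} and Corollary \ref{weights}). In \cite{O} the bound depends on the weights, the quasi-period or the distribution.
\item Weak consistency is a conclusion rather than an assumption.
\item Within its own range of norms, \cite[Theorem 2.6]{O} holds under a weaker angle condition (Proposition \ref{small}).
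\end{itemize}
For $\beta=1$, for unequal weights when $\beta>1$, and for arbitrary products, we obtain the order in $n$ of the threshold but not its leading constant.

\section{Angle between projections - the threshold for uniform convergence of averaged projections}

Throughout, $X$ is a real or complex Banach space, and a projection is an idempotent in $\mathcal B(X)$.

\begin{definition}[{\cite[Definition 2.1]{O}}]
Projections $P_1,\dots,P_n$ in $X$, $n\ge2$, form an \emph{admissible family} if for all $i\ne j$ we are given a projection $P_{ij}=P_{ji}$ on $\im(P_i)\cap\im(P_j)$ with $P_{ij}P_i=P_{ij}P_j=P_{ij}$. In this case
$$c_{ij}=\cos(\angle(P_i,P_j))=\max\{\|P_iP_j-P_{ij}\|,\ \|P_jP_i-P_{ij}\|\}.$$
\end{definition}

We write $V_i=\im(P_i)$ and
$$Q_i=I-P_i,\qquad E_{ij}=P_iP_j-P_{ij},\qquad K_{ij}=P_iP_j-P_jP_i=E_{ij}-E_{ji}.$$
When $c_{ij}<1$ we put $\eps_{ij}=c_{ij}/(1-c_{ij})$. Since $P_iP_{ij}=P_jP_{ij}=P_{ij}$, we have
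\begin{equation}\label{ids}
P_iE_{ij}=E_{ij}P_j=E_{ij},\qquad P_jE_{ij}=E_{ji}E_{ij},\qquad E_{ij}P_i=E_{ij}E_{ji}.
\end{equation}

\begin{remark}
In general $P_{ij}$ is not unique \cite{BKRS}. However, at most one choice gives $c_{ij}<1$, because $(P_iP_j)^t-P_{ij}=E_{ij}^t$ for $t\ge1$.
\end{remark}

\begin{remark}\label{dual}
If all $c_{ij}<1$, then the adjoints $P_i^*$, together with the $P_{ij}^*$, form an admissible family with the same norms and cosines. The only point to check is that $P_{ij}^*$ fixes every $\phi$ fixed by $P_i^*$ and $P_j^*$. This holds because $\phi-P_{ij}^*\phi$ is fixed by $E_{ij}^*$, whose norm is less than $1$.
\end{remark}

Our main theorem covers averages and random products together. Let $\tau(1),\tau(2),\dots$ be independent and uniformly distributed in $\{1,\dots,n\}$, and put $W_0=I$ and $W_t=P_{\tau(t)}\cdots P_{\tau(1)}$. Then $\Ex W_t=T^t$ for $T=\frac1n\sum_jP_j$. Define
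$$\Gamma_n(\beta)=(\beta-1)\max\{1,\beta-1\}\,\beta^{2-n}.$$

\begin{theorem}\label{main}
For every $\beta>1$ there is $D=D(\beta)$ such that the following holds for all $n>D$.
\begin{enumerate}
\item Let $P_1,\dots,P_n$ be an admissible family with $\|P_j\|\le\beta$ for all $j$ and
$$c_{ij}\le(1-D/n)\,\Gamma_n(\beta)\quad\text{for all }i\ne j.$$
Then there is a projection $P$ on $\bigcap_jV_j$, with $PP_j=P$ for all $j$, such that
$$\|T^t-P\|\le\Ex\|W_t-P\|\le C_0r^t\quad\text{for all }t.$$
Here $C_0>0$ and $0<r<1$ depend only on $n$ and $\beta$. Moreover, almost surely $\|W_t-P\|\to0$ exponentially fast.
\item There is an admissible family in a space of dimension $2^n$, with $\|P_j\|\le\beta$ for all $j$ and
$$c_{ij}\le(1+D/n)\,\Gamma_n(\beta)\quad\text{for all }i\ne j,$$
such that $\|(\sum_j\alpha_jP_j)^t\|\to\infty$ for all positive weights with sum $1$. Also $\|P_{j_t}\cdots P_{j_1}\|\to\infty$ for every sequence $(j_t)$ in which each index occurs infinitely often.
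\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first sharpens the commutator estimate \cite[Lemma 2.8]{O} by making it independent of the norms of the projections.

\begin{lemma}\label{two}
Suppose that $c_{ij}<1$. Then:
\begin{enumerate}
\item $K_{ij}=A_{ij}Q_i-A_{ji}Q_j$ for some operators $A_{ij},A_{ji}$ of norm at most $\eps_{ij}$;
\item $E_{ij}\in\mathcal B(X)Q_i+\mathcal B(X)Q_j$;
\item $\|E_{ij}z\|\le\eps_{ij}\dist(z,V_i)$ for every $z\in V_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=E_{ij}$ and $v=E_{ji}$. By \eqref{ids}, $uQ_i=u-uv$ and $vQ_j=v-vu$. The series
$$A_{ij}=u-vu+uvu-vuvu+\cdots,\qquad A_{ji}=v-uv+vuv-uvuv+\cdots$$
converge and have norm at most $\eps_{ij}$. We have $A_{ij}Q_i=A_{ij}-A_{ij}v=A_{ij}+A_{ji}-v$, and likewise $A_{ji}Q_j=A_{ij}+A_{ji}-u$. Subtracting gives (1).

Next, $u=uQ_i+uvQ_j+uvu$, so
$$u=(I-uv)^{-1}(uQ_i+uvQ_j).$$
This proves (2). For $z\in V_j$ and $y\in V_i$ it gives $uz=(I-uv)^{-1}uQ_i(z-y)$. Since $\|(I-uv)^{-1}uQ_i\|\le(c_{ij}+c_{ij}^2)/(1-c_{ij}^2)=\eps_{ij}$, we obtain (3).
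\end{proof}

The second lemma provides the extremal family. It is modelled on a coupon collector who, on receiving a new coupon, also starts a fresh collection with a small weight. The norm is built from weighted orbits, as in the construction of Rota and Strang \cite{RS}.

\begin{lemma}\label{example}
Let $n\ge4$ and $\lambda>1$, and put
$$h=\Bigl(\sum_{p=0}^{n-3}(\lambda^p-1)\Bigr)^{-1},\qquad c=h\max\{1,\lambda-1\}.$$
There is an admissible family in a space of dimension $2^n$ with $\|P_j\|\le\lambda+c$ and $c_{ij}\le c$ which has both divergence properties of Theorem \ref{main}(2).
\end{lemma}

\begin{proof}
Let $X$ have a basis $e_A$ indexed by the subsets $A$ of $\Omega=\{1,\dots,n\}$. We abbreviate $e_{\{i\}}$ and $e_{\{i,j\}}$ to $e_i$ and $e_{ij}$. Put
$$g(s)=h\max\{0,\lambda^{s-2}-1\},\qquad f(A)=\sum_{0\le s<\#A}g(s).$$
Then $f$ is nondecreasing, $f(A)=0$ for $\#A\le2$, and $f(\Omega)=1$. Also
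\begin{equation}\label{g}
0\le g(s)\le c\lambda^{s-2},\qquad 0\le g(s+1)-g(s)\le c\lambda^{s-2}.
\end{equation}
Define operators $S_i$, and functionals $\psi_{i,B}$ for $i\in\Omega$ and $B\subseteq\Omega$, by
$$S_ie_A=e_{A\cup\{i\}},\qquad\psi_{i,B}(e_A)=f(A\cup B\cup\{i\})-f(A\cup B).$$

\textbf{Step 1: the projections.} For $J\subseteq\Omega$ with one or two elements, let
$$P_Je_A=e_{A\cup J}+\bigl(f(A\cup J)-f(A)\bigr)e_J.$$
This is a projection on the span of $\{e_A:A\supseteq J\}$. If $\#(J\cup L)\le2$, then $P_Je_L=e_{J\cup L}$, and so
$$P_JP_Le_A=e_{A\cup J\cup L}+\bigl(f(A\cup J\cup L)-f(A\cup L)\bigr)e_J+\bigl(f(A\cup L)-f(A)\bigr)e_{J\cup L}.$$
In particular $P_JP_L=P_J$ for $L\subseteq J$. Hence $P_i=P_{\{i\}}$ and $P_{ij}=P_{\{i,j\}}$ form an admissible family. The same formulas give
\begin{equation}\label{rankone}
P_ix=S_ix+\psi_{i,\emptyset}(x)\,e_i,\qquad E_{ij}x=\psi_{i,\{j\}}(x)\,(e_i-e_{ij}).
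\end{equation}

\textbf{Step 2: the norm.} With $\|\cdot\|_1$ the $\ell^1$ norm in the basis $(e_A)$, define
$$\|x\|=\max\Bigl\{\tfrac12\|x\|_1,\ \max_{i,B}\,c^{-1}\lambda^{1-\#B}|\psi_{i,B}(x)|\Bigr\}.$$
Then $\|\psi_{i,\emptyset}\|\le c$ and $\|\psi_{i,\{j\}}\|\le c$. Since $S_j$ is an $\ell^1$ contraction and $\psi_{i,B}S_j=\psi_{i,B\cup\{j\}}$, we have $\|S_j\|\le\lambda$.

Let $k\ne l$ and $s=\#(B\cup\{k\})\le\#B+1$. The number $\psi_{i,B}(e_k)$ is $0$ or $g(s)$. The number $\psi_{i,B}(e_k-e_{kl})$ is $0$, $g(s)$ or $g(s)-g(s+1)$. By \eqref{g}, $\|e_k\|\le1$ and $\|e_k-e_{kl}\|\le1$. Now \eqref{rankone} gives $\|P_i\|\le\lambda+c$ and $\|E_{ij}\|\le c$.

\textbf{Step 3: divergence.} The functional $\chi(e_A)=1-f(A)$ satisfies $\chi P_i=\chi$ for all $i$. Start either iteration at $e_\emptyset$. Every iterate $x$ has nonnegative coordinates and $\chi(x)=1$. As $\chi(e_\Omega)=0$ and $\chi(e_A)\le1$, the coordinates of $x$ at the proper subsets of $\Omega$ sum to at least $1$.

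Each $P_i$ fixes $e_\Omega$ and dominates $S_i$ entrywise. So the $\Omega$-coordinate never decreases, and it grows by at least $1$ under any product containing all the $P_i$. Expanding $(\sum_j\alpha_jP_j)^n$, we see that under this operator it grows by at least $\alpha_1\cdots\alpha_n$. In both iterations it therefore tends to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (2), apply Lemma \ref{example} with $\lambda=\beta-n^{-2}$. Then $c=(1+O_\beta(1/n))\Gamma_n(\beta)$, and $\lambda+c\le\beta$ for large $n$.

We turn to (1). Let $c=\max c_{ij}$, and assume for now only that $c\le\Gamma_n(\beta)$. The letter $C$ denotes constants that depend only on $\beta$ and may change from line to line, and $n$ is assumed large in terms of $\beta$. We use freely that
$$c\beta^n\le C,\qquad n^2c\le C,\qquad\eps_{ij}\le2c,\qquad\|K_{ij}\|\le2c,\qquad\sum_{m=0}^{n}(n-m)\beta^m\le C\beta^n.$$
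Put $\sigma_N=\sum_{t<N}\sum_i\Ex\|Q_iW_t\|$. In Steps 1--5 we suppose that $\sigma_N\to\infty$ and deduce that $c\ge(1-C/n)\Gamma_n(\beta)$.

\textbf{Step 1: a seminorm.} The left ideal $\mathcal J=\sum_i\mathcal B(X)Q_i$ contains every $E_{ij}$, by Lemma \ref{two}(2). It is stable under right multiplication by $Q_j$ and by $P_j=I-Q_j$. The formula
$$\nu(S)=\limsup_{N\to\infty}\frac1{\sigma_N}\sum_{t<N}\Ex\|SW_t\|$$
defines a finite seminorm on $\mathcal J$ with $\sum_i\nu(Q_i)\ge1$. It satisfies $\nu(ZS)\le\|Z\|\nu(S)$ for $Z\in\mathcal B(X)$. Since $\Ex\|SW_{t+1}\|=\frac1n\sum_j\Ex\|SP_jW_t\|$ and $\sigma_N\to\infty$,
\begin{equation}\label{sub}
n\,\nu(S)\le\sum_{j=1}^n\nu(SP_j).
\end{equation}

A \emph{monomial of type $(m,q)$} is a product, in any order, of $m$ factors $P_l$ and $q$ factors $Q_l$, with all $m+q$ indices distinct. A \emph{word of length $m$} is a monomial of type $(m,0)$. By Lemma \ref{two}(1), for every monomial $F$,
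\begin{equation}\label{K}
\nu(K_{lj}F)\le2c\bigl(\nu(Q_lF)+\nu(Q_jF)\bigr).
\end{equation}
As in the proof of \cite[Theorem 3.1]{O}, we will move a projection through a product one factor at a time. If $j$ does not occur in the monomial $F$, then
\begin{equation}\label{move}
FP_j-P_jF=\sum\pm F'K_{lj}F'',
\end{equation}
where the sum is over the factorizations $F=F'RF''$ with $R$ a single factor $P_l$ or $Q_l$.

Let $a_m$, $0\le m\le n-1$, be the maximum of $\nu$ over monomials of type $(m,1)$. Let $b_m$, $0\le m\le n-2$, be the maximum over type $(m,2)$. Note that $a_0>0$. Put
$$\Sigma_1=\sum_m\beta^{-m}a_m,\qquad\Sigma_2=\sum_m\beta^{-m}b_m,\qquad\mu=\max_{i\ne j}\nu(E_{ij}).$$

\textbf{Step 2: a second factor $Q_l$ gains a factor $1/n$.} We claim that
\begin{equation}\label{gain}
\Sigma_2\le Ca_0/n.
\end{equation}
Take $F$ of type $(m,2)$ with $\nu(F)=b_m$. For the $n-m-2$ indices $j$ not occurring in $F$, we have $\nu(FP_j)\le b_{m+1}$. If $j$ occurs in $F$, use \eqref{move} to move the last factor of $FP_j$ to the left until it meets the factor with index $j$. The result is $F$ if that factor is $P_j$, and $0$ if it is $Q_j$. The error is a sum of terms $\pm F'K_{lj}F''$, with at most one term for each number $s$ of factors of $F''$.

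In such a term $\|F'\|\le C\beta^{m-s}$, and neither $l$ nor $j$ occurs in $F''$. Expand each of the at most two factors $Q_k$ of $F''$ as $I-P_k$. Then \eqref{K} gives
$$\nu(K_{lj}F'')\le Cc\,(a_s+a_{s-1}+a_{s-2}),$$
where $a_{-1}=a_{-2}=0$. So for each $j$ the error has seminorm at most $Cc\beta^m\Sigma_1$, and \eqref{sub} yields
$$(n-m)b_m\le(n-m-2)b_{m+1}+Cnc\beta^m\Sigma_1.$$
The first term on the right is absent for $m=n-2$. Multiplying by $n-m-1$ and telescoping,
$$(n-m)(n-m-1)b_m\le Cnc\,\Sigma_1\sum_{p=m}^{n-2}(n-p-1)\beta^p\le Cn\Sigma_1.$$
For $0\le m\le n-2$ we have $(n-m-1)(m+2)\ge n$. Hence $b_m\le C(m+2)^2\Sigma_1/n$, and so $\Sigma_2\le C\Sigma_1/n$.

On the other hand, writing one factor $P_l$ as $I-Q_l$ shows that $a_{m+1}\le a_m+b_m$. Thus $\Sigma_1\le a_0+(\Sigma_1+\Sigma_2)/\beta$. For large $n$ these two inequalities give $\Sigma_1\le Ca_0$, and \eqref{gain} follows.

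\textbf{Step 3: expansion along words.} Fix an index $i$, an operator $Z$, and a word $v$ of length $m_0\in\{0,1\}$ in which $i$ does not occur. For $m_0\le m\le n-1$, let $\mathcal W_m$ be the set of words of length $m$ that begin on the left with $v$ and avoid $i$. Put
$$G_m=\max_{u\in\mathcal W_m}\nu(ZuQ_i),\qquad H_m=\max_{u\in\mathcal W_m}\frac1n\sum_{j\ne i}\nu(ZuK_{ji}).$$
Let $u\in\mathcal W_m$. Then $uQ_iP_i=0$, and $uQ_iP_j=uP_jQ_i+uK_{ji}$ for $j\ne i$. For the $n-m-1$ indices $j\ne i$ not occurring in $u$, we have $uP_j\in\mathcal W_{m+1}$. For the $m$ indices occurring in $u$, \eqref{move} and \eqref{K} give
$$\nu(uP_jQ_i-uQ_i)\le\sum_s\beta^{m-1-s}\,4c\,b_s\le4c\beta^m\Sigma_2.$$
Therefore \eqref{sub} implies
$$(n-m)G_m\le(n-m-1)G_{m+1}+nH_m+4nc\beta^m\|Z\|\Sigma_2,$$
with the first term on the right absent for $m=n-1$. Summing over $m$,
\begin{equation}\label{expand}
\Bigl(1-\frac{m_0}n\Bigr)\nu(ZvQ_i)\le\sum_{m=m_0}^{n-1}H_m+C\|Z\|\Sigma_2.
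\end{equation}

First take $Z=v=I$. Then $H_m\le2\beta^m\mu$, so \eqref{expand} and \eqref{gain} give $a_0\le C\beta^n\mu+Ca_0/n$. For large $n$ we get $a_0\le C\beta^n\mu$. Using \eqref{gain} again,
\begin{equation}\label{mu}
\mu>0,\qquad c\,\Sigma_2\le C\mu/n.
\end{equation}

\textbf{Step 4: exchanging two indices.} We claim that for distinct $i,j,l$,
\begin{equation}\label{exchange}
\nu(Q_lE_{ji}-Q_iE_{jl})\le C\mu/n.
\end{equation}
The Jacobi identity for $P_l,P_j,P_i$ can be written as
$$Y:=Q_lK_{ji}+Q_jK_{il}-Q_iK_{jl}=K_{ji}Q_l+K_{il}Q_j-K_{jl}Q_i.$$
By \eqref{K} and \eqref{mu}, the last expression gives $\nu(Y)\le12c\,b_0\le C\mu/n$. Since $P_jQ_j=0$, the first one gives
$$Q_iQ_lP_jY=(Q_iQ_lP_jQ_l)K_{ji}-(Q_iQ_lP_jQ_i)K_{jl}.$$
All commutators of the factors have norm at most $2c$. Hence the two brackets differ from $Q_lP_jQ_i$ and $Q_iP_jQ_l$, respectively, by at most $Cc$ in norm. By \eqref{ids},
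$$P_jQ_iK_{ji}=E_{ji}-P_jE_{ij}E_{ji},$$
and the last term has seminorm at most $\beta c\mu$. The same holds with $l$ in place of $i$. Thus $Q_iQ_lP_jY$ differs from $Q_lE_{ji}-Q_iE_{jl}$ by at most $Cc\mu$ in seminorm. This proves \eqref{exchange}.

\textbf{Step 5: the lower bound on $c$.} Choose $i\ne k$ with $\nu(E_{ik})=\mu$. By \eqref{ids}, $E_{ik}P_kQ_i=E_{ik}-E_{ik}E_{ki}$, which has seminorm at least $(1-c)\mu$. Apply \eqref{expand} with $Z=E_{ik}$ and $v=P_k$, and use \eqref{mu}. We obtain
\begin{equation}\label{Hsum}
(1-C/n)\mu\le\sum_{m=1}^{n-1}H_m,\qquad H_m=\max_w\frac1n\sum_{j\ne i}\nu(E_{ik}wK_{ji}),
\end{equation}
where $w$ ranges over the words of length $m-1$ that avoid $i$ and $k$. We also note that $\|E_{ik}P_i\|\le c^2$ by \eqref{ids}. So by \eqref{move}, every word $u$ of length $p$ that avoids $i$ satisfies
\begin{equation}\label{kill}
\|E_{ik}uP_i\|\le(1+2p)c^2\beta^p\le Cc\beta^p/n.
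\end{equation}

For $0\le p\le n-3$, let $\Lambda_p$ be the maximum of $\nu(E_{ik}w'E_{ji})$ over $j\notin\{i,k\}$ and words $w'$ of length $p$ that avoid $i,j,k$. Put $\Lambda_{-1}=0$.

Consider the sum defining $H_m$. Each of the $n-m$ indices $j\ne i$ not occurring in $w$ contributes at most $2c\beta^{m-1}\mu$. If $j$ occurs in $w$, let $w'$ be $w$ with $P_j$ deleted. Then $\|w-w'P_j\|\le2nc\beta^m\le C\beta^m/n$ by \eqref{move}. By \eqref{ids},
$$E_{ik}wK_{ji}=E_{ik}w'E_{ji}+E_{ik}(w-w'P_j)E_{ji}-(E_{ik}wP_i)E_{ij}.$$
By \eqref{kill}, this has seminorm at most $\Lambda_{m-2}+Cc\beta^m\mu/n$. Consequently $H_m\le\Lambda_{m-2}+C(n-m)c\beta^m\mu/n$, and \eqref{Hsum} becomes
\begin{equation}\label{Lsum}
(1-C/n)\mu\le\sum_{p=0}^{n-3}\Lambda_p.
\end{equation}

We have two bounds on $\Lambda_p$:
\begin{equation}\label{Lbounds}
\Lambda_p\le c\beta^p\mu,\qquad\Lambda_p\le c\mu+(1+C/n)\frac{c\beta^p\mu}{\beta-1}.
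\end{equation}
The first is immediate. For the second, write
$$w'=P_{l_1}\cdots P_{l_p}=I-\sum_{s=1}^pu_sQ_{l_s},\qquad u_s=P_{l_1}\cdots P_{l_{s-1}}.$$
The term $I$ contributes at most $c\mu$. By \eqref{exchange} and \eqref{kill},
$$\nu(E_{ik}u_sQ_{l_s}E_{ji})\le\|E_{ik}u_sQ_i\|\,\mu+Cc\beta^{s-1}\mu/n\le(1+C/n)c\beta^{s-1}\mu.$$
Summing over $s$ proves \eqref{Lbounds}.

Insert into \eqref{Lsum} the first bound if $\beta\le2$, and the second if $\beta>2$. Since $\sum_{p=0}^{n-3}\beta^p\le\beta^{n-2}/(\beta-1)$ and $\mu>0$, both cases give $c/\Gamma_n(\beta)\ge1-C/n$.

\textbf{Step 6: convergence.} Choose $D$ larger than this last constant, and large enough for all the preceding requirements on $n$ and for part (2). Under the hypothesis of (1), the sequence $\sigma_N$ must then be bounded. Now
$$\|T^{t+1}-T^t\|\le\Ex\|W_{t+1}-W_t\|=\frac1n\sum_i\Ex\|Q_iW_t\|$$
is summable in $t$. So $T^t$ converges uniformly to some $P$, and almost surely $W_t$ converges uniformly to some $W_\infty$. Both limits fix $\bigcap_jV_j$ pointwise and are annihilated on the left by every $Q_i$. Hence both are projections on $\bigcap_jV_j$.

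By Remark \ref{dual}, the same argument applies to the adjoints. It gives $Q_j^*P^*=0$, that is, $PP_j=P$. Thus $PW_t=P$, and $W_\infty=PW_\infty=P$. It follows that $\delta_t=\Ex\|W_t-P\|$ is bounded by the tail of a convergent series, so $\delta_t\to0$.

For any two products $W,W'$ of the $P_j$ we have $W'W-P=(W'-P)(W-P)$. By independence, $\delta_{t+s}\le\delta_t\delta_s$. Moreover, there is $t_0=t_0(n,\beta)\ge1$ such that $\delta_{t_0}\le\frac12$ for all families satisfying the hypothesis. Otherwise we could choose for each $t\ge1$ a family with $\delta_t>\frac12$, and the $\ell^2$-sum of these families would satisfy the hypothesis while $\delta_t\not\to0$. As $\|P\|\le\beta^{t_0}+\frac12$, we conclude that $\delta_t\le C_0r^t$ with $C_0,r$ depending only on $n,\beta$. The almost sure exponential rate follows from Markov's inequality and the Borel--Cantelli lemma.
\end{proof}

Letting $\lambda\to\infty$ in Lemma \ref{example} shows that the norms cannot be left out of an angle criterion, even when $n$ is fixed.

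\begin{corollary}
For every $n\ge5$ and $\gamma>0$ there is an admissible family of $n$ projections with all $c_{ij}\le\gamma$ and $\|T^t\|\to\infty$.
\end{corollary}

We close this section by returning to norms near $1$. Inserting Lemma \ref{two} into Oppenheim's energy argument gives the following.

\begin{proposition}\label{small}
Let $P_1,\dots,P_n$ be admissible, with all $\|P_j\|\le\beta$ and all $c_{jk}<1$. Let $T=\sum_j\alpha_jP_j$, with positive weights of sum $1$. If
$$r=\max_j\Bigl((1-\alpha_j)\beta+2\sum_{k\ne j}\alpha_k\eps_{jk}\Bigr)<1,$$
then there is a projection $P$ on $\bigcap_jV_j$ with $PP_j=P$ for all $j$ and $\|T^t-P\|\le\frac{1+\beta}{1-r}r^t$ for all $t$.
\end{proposition}

\begin{proof}
Following \cite{O}, put $\mathcal E(S)=\sum_j\alpha_j\|Q_jS\|$. From $Q_jT=\sum_{k\ne j}\alpha_k(P_kQ_j+K_{kj})$ and Lemma \ref{two}(1) we get
$$\mathcal E(TS)\le\sum_j\alpha_j(1-\alpha_j)\beta\|Q_jS\|+\sum_j\sum_{k\ne j}\alpha_j\alpha_k\eps_{jk}\bigl(\|Q_jS\|+\|Q_kS\|\bigr)\le r\,\mathcal E(S).$$
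Hence $\|T^{t+1}-T^t\|\le\mathcal E(T^t)\le(1+\beta)r^t$. The limit $P$ satisfies $\mathcal E(P)=0$ and fixes $\bigcap_jV_j$ pointwise, so it is a projection on this space. Applying the same argument to the adjoints gives $PP_j=P$.
\end{proof}

\begin{remark}\label{one}
In \cite[Theorem 2.6]{O}, each $\eps_{jk}$ carries the additional factor $\beta+\beta^2+c_{jk}$, which is at least $2$ for $\beta\ge1$. (That statement has a minimum over $j$, but its proof uses the maximum.) For $\beta=1$ we have
$$\frac1{2n-1}\le\gamma(n,1)\le\frac1{n-1}.$$
The lower bound is Proposition \ref{small}. The upper bound comes from the standard simplex configuration. For $0<\theta<\frac1{n-1}$, take the orthogonal projections on $n$ hyperplanes of $\mathbb R^n$ whose unit normals have pairwise inner products $-\theta$. The cosines equal $\theta$, the intersection is $\{0\}$, and the mean has norm $1-\frac{1-(n-1)\theta}{n}$. In the direct sum over a sequence $\theta\to\frac1{n-1}$, the intersection is $\{0\}$ and all powers of the mean have norm $1$.
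\end{remark}

\section{Convergence of arbitrary products of projections}

We now give an explicit criterion that holds for every $n$ and does not depend on the order of the factors. The proof bounds the total length of a trajectory. Trajectories of finite length were studied for families of matrices by Vladimirov, Elsner and Beyn \cite{VEB}, and for orthogonal projections by G\"unt\"urk and Thao \cite{GT}. Condition (B) below has the form of Dobrushin's uniqueness condition \cite{Do}. No result from these papers is used.

For $\beta\ge1$, put $s_0=0$ and $s_l=1+\beta+\dots+\beta^{l-1}$. A \emph{round} in a product is a block of consecutive factors in which all $n$ indices occur.

\begin{theorem}\label{products}
Let $\beta\ge1$, and let $P_1,\dots,P_n$ be admissible, with all $\|P_j\|\le\beta$ and all $c_{ij}<1$. Assume one of the following:
\begin{itemize}
\item[(A)] $\eps=\max\eps_{ij}$ satisfies $64\,\eps\,(s_1+\dots+s_{n-1})\le1$;
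\item[(B)] $\beta=1$, and $\sum_{j\ne i}\eps_{ij}\le\frac14$ for every $i$.
\end{itemize}
Then there is a projection $P$ on $\bigcap_jV_j$, with $PP_j=P$ for all $j$, such that every product $W$ of the $P_j$ containing $m\ge0$ disjoint rounds and at least one factor satisfies
$$\|W-P\|\le8\beta^2s_{n-1}\,2^{-m}.$$
In particular, every infinite product in which each index occurs infinitely often converges uniformly to $P$.
\end{theorem}

\begin{remark}
For $\beta>1$ we have $s_1+\dots+s_{n-1}=\sum_{p=0}^{n-2}(n-1-p)\beta^p\le\beta^n/(\beta-1)^2$. Hence (A) holds whenever
$$c_{ij}\le\frac{(\beta-1)^2}{65\,\beta^n}\quad\text{for all }i\ne j.$$
By Theorem \ref{main}(2), for large $n$ this is optimal up to a factor depending only on $\beta$. By the example in Remark \ref{one} and Corollary \ref{weights} below, the constant $\frac14$ in (B) cannot be replaced by a constant larger than $1$. Both conditions pass to subfamilies, so either one implies consistency in the sense of \cite[Definition 3.3]{O}.
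\end{remark}

A \emph{path} consists of indices $j_0,\dots,j_N$ and vectors $x_0\in V_{j_0}$ and $x_t=P_{j_t}x_{t-1}$. Its \emph{rank} is $\#\{j_0,\dots,j_N\}-1$. A time $t\ge1$ is \emph{old} if $j_t\in\{j_0,\dots,j_{t-1}\}$, and \emph{new} otherwise. For $t\ge1$ put $d_t=\dist(x_{t-1},V_{j_t})$. Since $Q_{j_t}$ vanishes on $V_{j_t}$,
\begin{equation}\label{step}
\|x_t-x_{t-1}\|\le2\beta d_t.
\end{equation}

\begin{lemma}\label{paths}
In the setting of Theorem \ref{products}, let $M=2$ in case (A) and $M=1$ in case (B). Every path of rank $k$ satisfies:
\begin{itemize}
\item[(a)] $\|x_N\|\le M\beta^k\|x_0\|$;
\item[(b)] $\sum_t\eps_{ij_t}d_t\le\frac12\|x_0\|$ for every index $i$ that does not occur in the path;
\item[(c)] $\sum_{t\text{ old}}d_t\le\frac12\sum_td_t$ and $\sum_td_t\le2Ms_k\|x_0\|$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $k$. A path of rank $0$ is constant, and all its $d_t$ vanish. Let $k\ge1$, and assume the lemma for smaller ranks.

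\textbf{Step 1: one return to an index.} Let $p<q$ be consecutive times at which an index $i$ occurs. For $p<t<q$ put $\rho_i(t)=\#\{j_t,\dots,j_{q-1}\}-1$. This is at most $k-1$ and is nonincreasing in $t$. We claim that
\begin{equation}\label{gap}
d_q\le2M\sum_{p<t<q}\beta^{\rho_i(t)}\eps_{ij_t}d_t.
\end{equation}

We compare the path with a sequence that stays in $V_i$. Let $z_p=x_p$, and for $p<t<q$ let
$$z_t=P_{ij_t}z_{t-1},\qquad v_t=P_{j_t}z_{t-1}-z_t=E_{j_ti}z_{t-1}\in V_{j_t}.$$
Then $x_t-z_t=P_{j_t}(x_{t-1}-z_{t-1})+v_t$. Therefore
$$x_t-z_t=\sum_{p<l\le t}y^l_t,\qquad y^l_t=P_{j_t}\cdots P_{j_{l+1}}v_l.$$
For each $l$, the sequence $(y^l_t)_{l\le t<q}$ is a path of rank $\rho_i(l)<k$ that starts at $v_l$ and avoids the index $i$. Put $L=\sum_{p<t<q}\beta^{\rho_i(t)}\|v_t\|$. Since $z_{q-1}\in V_i$, (a) gives
$$d_q\le\|x_{q-1}-z_{q-1}\|\le ML.$$
By Lemma \ref{two}(3),
$$\|v_t\|\le\eps_{ij_t}\dist(z_{t-1},V_{j_t})\le\eps_{ij_t}d_t+\sum_{p<l<t}\eps_{ij_t}\dist(y^l_{t-1},V_{j_t}).$$
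Multiply by $\beta^{\rho_i(t)}$ and sum over $t$. Using $\rho_i(t)\le\rho_i(l)$, and (b) for each path $y^l$, we get
$$L\le\sum_{p<t<q}\beta^{\rho_i(t)}\eps_{ij_t}d_t+\frac L2.$$
This proves \eqref{gap}.

\textbf{Step 2: proof of (c).} Sum \eqref{gap} over all old times $q$. The coefficient of $d_t$ on the right is $2M\sum_i\eps_{ij_t}\beta^{\rho_i(t)}$, where $i\ne j_t$ runs over the indices occurring both before and after time $t$. In case (B) this is at most $\frac12$.

For fixed $t$ the numbers $\rho_i(t)$ are distinct: if after time $t$ the index $i$ appears before $i'$ does, then $\rho_{i'}(t)>\rho_i(t)$. So in case (A),
\begin{equation}\label{old}
\sum_{t\text{ old}}d_t\le4\eps s_k\sum_td_t,
\end{equation}
and $4\eps s_k\le\frac12$. This proves the first part of (c).

If $t$ is the $l$-th new time, then $d_t\le\|x_{t-1}\|\le M\beta^{l-1}\|x_0\|$, by (a) for rank $l-1$. The new times thus contribute at most $Ms_k\|x_0\|$, and the second part of (c) follows from the first.

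\textbf{Step 3: proof of (b).} In case (A), (c) bounds the sum by $4\eps s_k\|x_0\|\le\frac12\|x_0\|$. In case (B), let $\Delta_j$ be the sum of the $d_t$ with $j_t=j$. At most one of these times is new, so \eqref{gap} gives
$$\Delta_j\le\|x_0\|+2\sum_{l\ne j}\eps_{jl}\Delta_l\le\|x_0\|+\tfrac12\max_l\Delta_l.$$
Hence all $\Delta_j\le2\|x_0\|$, and $\sum_{j\ne i}\eps_{ij}\Delta_j\le\frac12\|x_0\|$.

\textbf{Step 4: proof of (a).} In case (B) there is nothing to prove, so assume (A). Let $k(t)$ be the rank of the path up to time $t$. Let $R_l$ be the sum of $d_t$ over the old times with $k(t)\le l$. Then $R_0=0$. For $1\le l\le k$, apply \eqref{old} and (c) to the longest initial segment of rank $l$. This gives $R_l\le16\eps s_l^2\|x_0\|$.

The quantity $\beta^{-k(t)}\|x_t\|$ does not increase at a new time. By \eqref{step}, it increases by at most $2\beta^{1-k(t)}d_t$ at an old time. Therefore
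$$\beta^{-k}\|x_N\|\le\|x_0\|+2\sum_{l=1}^k\beta^{1-l}(R_l-R_{l-1}).$$
Each of $R_1,\dots,R_k$ has a nonnegative total coefficient in this sum, so it may be replaced by its upper bound. Since $\beta^{1-l}(s_l^2-s_{l-1}^2)=s_l+s_{l-1}\le2s_l$, we obtain
$$\beta^{-k}\|x_N\|\le\Bigl(1+64\eps\sum_{l=1}^ks_l\Bigr)\|x_0\|\le2\|x_0\|,$$
which is (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{products}]
Let $(j_t)_{t\ge0}$ be a sequence in which each index occurs infinitely often. Put $U_t=P_{j_t}\cdots P_{j_0}$, and let $x_t=U_tx$ for a vector $x$ with $\|x\|\le1$. Suppose that $m$ disjoint rounds end at the times $t_1<\dots<t_m$. Put $t_0=0$ and $L_q=\sum_{t>t_q}d_t$.

By Lemma \ref{paths}(c), applied to finite initial segments, $L_0\le4\beta s_{n-1}$. For the path that starts at time $t_{q-1}$, every time after $t_q$ is old. So Lemma \ref{paths}(c) also gives $L_q\le\frac12L_{q-1}$. By \eqref{step},
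\begin{equation}\label{cauchy}
\|U_{N'}-U_N\|\le8\beta^2s_{n-1}2^{-m}\qquad\text{for }N'\ge N\ge t_m.
\end{equation}
Hence $U_t$ converges uniformly to some $U_\infty$, which fixes $\bigcap_jV_j$ pointwise. For each $j$ we have $P_jU_t=U_t$ infinitely often, so $U_\infty$ is a projection on $\bigcap_jV_j$.

Let $P=\lim_t(P_n\cdots P_1)^t$. By Remark \ref{dual}, the preceding argument applies to $P^*=\lim_t(P_1^*\cdots P_n^*)^t$. It gives $P_j^*P^*=P^*$, that is, $PP_j=P$. For every sequence as above we then have $PU_t=P$, and so $U_\infty=PU_\infty=P$. Finally, a given finite product $W$ is $U_N$ for some such sequence. Letting $N'\to\infty$ in \eqref{cauchy} gives the stated bound.
\end{proof}

All the iterations considered in \cite{O} are now covered by a single angle condition, with no restriction on $\beta$ and no consistency assumption beyond admissibility.

\begin{corollary}\label{weights}
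Assume the hypotheses of Theorem \ref{products}, and put $C_1=8\beta^2s_{n-1}$.
\begin{enumerate}
\item If every $m$ consecutive terms of $(j_t)$ contain all the indices, then $\|P_{j_t}\cdots P_{j_1}-P\|\le C_12^{-\lfloor t/m\rfloor}$ for $t\ge1$. This includes cyclic products, with $m=n$.
\item Let $\alpha_1,\dots,\alpha_n$ be any positive weights with sum $1$, and let $\ell=\lceil\log(2n)/\min_j\alpha_j\rceil$. If $j_1,j_2,\dots$ are independent with distribution $(\alpha_j)$, then for $t\ge1$,
$$\Bigl\|\Bigl(\sum_j\alpha_jP_j\Bigr)^t-P\Bigr\|\le\Ex\|P_{j_t}\cdots P_{j_1}-P\|\le C_1(3/4)^{\lfloor t/\ell\rfloor}.$$
Almost surely, the random product converges to $P$ exponentially fast.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is immediate from the theorem. For (2), split the sequence into consecutive blocks of length $\ell$. These are independent, and each is a round with probability at least $1-n(1-\min_j\alpha_j)^\ell\ge\frac12$. If $m$ of the first $\lfloor t/\ell\rfloor$ blocks are rounds, then $\Ex\,2^{-m}\le(3/4)^{\lfloor t/\ell\rfloor}$. This gives the second inequality. The first holds because the expectation of the product is $(\sum_j\alpha_jP_j)^t$. The last assertion follows from Markov's inequality and the Borel--Cantelli lemma.
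\end{proof}

\end{document}
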